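# Tight Sensor–Memory Tradeoffs for Non-Parametric Position Estimation from One-Bit Threshold Measurements

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study estimation of a position parameter in [0,1] by N sensors, each of which reports on which side of a threshold its noisy observation lies. As in adaptive quantization (AQ), thresholds may depend on earlier bits, but we require the past to be summarized in one of S states. A common clock and common randomness are free. We determine the minimax mean squared error (MSE), up to constant factors, for all N and S. For unknown symmetric noise with second moment at most one, it is max{1/N, 1/S²}. If symmetry is replaced by a zero median and a quantile function that is β-Hölder between the quartiles, β ≥ 1, it is max{1/N, 1/S², (NS)^(−2β/(3β+1))}. An MSE of order 1/N therefore takes order √N states with symmetry and order N^((β+1)/(2β)) states without it. The lower bounds hold for every threshold adaptation rule, and explicit estimators attain them.**

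***Index Terms*—Distributed estimation, adaptive quantization, non-parametric estimation, finite memory, minimax lower bound.**

## I. Introduction

Adaptive quantization [2] lets a sensor network work with one bit per sensor. Each sensor compares its observation with a running threshold, which then moves one step in the direction of the reported bit. Wang, Li, and Fang [1] proposed to estimate a position parameter by averaging these thresholds. Under unknown symmetric noise, they showed that the thresholds are asymptotically unbiased when the parameter is a multiple of the stepsize. A direct implementation of their estimator stores the threshold and a running sum, and so has at least order N states. The recursion itself tracks the median whether or not the noise is symmetric. We ask how few states suffice, and what symmetry contributes.

Much is known when memory is unlimited. Decreasing stepsizes attain the asymptotic variance of the sample median [3], and order-optimal one-bit mean estimators exist under moment conditions [4]. The AQ recursion has also been analyzed as a low-memory streaming algorithm for the median [5]. Tight finite-memory results concern mainly coins and means. Without a clock, the best MSE for a coin bias is of order 1/S [6], [7]. With a clock, Braverman, Garg, and Zamir [8] showed that testing a coin passes from logarithmically to polynomially many states at bias about $N^{-1/3}$. Wu, Wang, and Deng [9] estimate a mean with modular counters read at decreasing frequencies. We know of no earlier tight tradeoff between N and S for the median of an unknown distribution.

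In this paper, we find that tradeoff for threshold quantizers, a bounded parameter, and a free clock and random seed. For asymmetric noise with a β-Hölder quantile function, accuracy ε requires

$$NS\gtrsim \varepsilon^{-3-1/\beta},$$

in addition to the evident conditions $N\gtrsim\varepsilon^{-2}$ and $S\gtrsim\varepsilon^{-1}$. These three conditions are also sufficient, with no logarithmic loss. This matching pair of bounds is our main contribution. For the symmetric noise of [1], an exactly unbiased statistic combined with the idea of [9] removes the product condition altogether.

Section II gives the model and Section III constructs the estimators. Section IV gives the lower bounds and the minimax rates, and Section V concludes. The longer proofs are in the Appendix.

## II. Problem Formulation

Sensor $n$ observes

$$x_n=\theta+w_n,\qquad n=1,\dots,N,\tag{1}$$

where $\theta\in[0,1]$ and the $w_n$ are i.i.d. copies of a noise variable $w$. An *(N,S)-scheme* maintains a state $m_n\in\{1,\dots,S\}$, with $m_0=1$, according to

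$$\tau_n=\tau_n(m_{n-1}),\qquad b_n=\operatorname{sgn}(x_n-\tau_n),\qquad m_n=\Lambda_n(m_{n-1},b_n),\tag{2}$$

where $\operatorname{sgn}(0)=1$. The estimate $\hat\theta$ is a function of $m_N$. All these maps may depend on a common random seed that is independent of the noise.

Only $b_n$ is transmitted. The state is what the fusion center and the listening sensors must remember. The AQ recursion $\tau_{n+1}=\tau_n+\Delta b_n$ is the case where the state is the threshold itself.

Define the quantile function of the noise by $Q(v)=\sup\{t:\Pr(w<t)\le v\}\in[-\infty,\infty]$. For all real $t$ and $v$,

$$\Pr(w<t)\le v\iff t\le Q(v).\tag{3}$$

Fix $\beta\ge1$ and $L\ge3$, and let $r$ be the largest integer smaller than $\beta$. We consider two classes of noise, both with $Ew^2\le1$.

- $\mathcal F_{\rm sym}$ consists of the laws that are symmetric about zero. This is the model of [1] with a normalized variance bound.
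- $\mathcal F_\beta$ consists of the laws with $Q(1/2)=0$ such that, on $[1/4,3/4]$, we have $|Q^{(k)}|\le L$ for $1\le k\le r$ and $|Q^{(r)}(v)-Q^{(r)}(v')|\le L|v-v'|^{\beta-r}$.

In $\mathcal F_\beta$, the function $Q$ is always $L$-Lipschitz on $[1/4,3/4]$. The case $\beta=1$ covers zero-median noise whose density is at least $1/L$ between the quartiles. Larger $\beta$ corresponds to $\beta-1$ derivatives of that density.

The quantity of interest is

$$R(N,S;\mathcal F)=\inf_{(N,S)\text{-schemes}}\ \sup_{\theta\in[0,1],\ \text{noise in }\mathcal F}E(\hat\theta-\theta)^2 .\tag{4}$$

Below, $C$ denotes constants that depend only on $\beta$ and $L$ and may change from line to line. For $\mathcal F_{\rm sym}$ they are absolute.

## III. Proposed Finite-State Estimators

### A. Time-Shared AQ

A clock allows several states to take turns with one work space. Related uses of a clock appear in [8] and [10].

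*Lemma 1:* Suppose the current state is one of $P$ values. For each value we wish to run a routine that uses $T$ sensors and $W$ working states, and all routines end in a common set of $P'$ values. If $S\ge3\max\{P,P',W\}$, this can be done with at most $T(1+6PW/S)$ sensors, without changing the law of the result.

*Proof:* Reserve $P$ waiting states, $P'$ finished states, and $D=\lfloor S/(3W)\rfloor\ge S/(6W)$ copies of the work space. Split the $P$ values into $\lceil P/D\rceil$ groups of size at most $D$, and give each group its own block of $T$ sensors. During that block, each member of the group uses its own copy of the work space. Waiting and finished states ignore the bits. ∎

An *(H,n)-vote* applies one threshold to $n$ sensors. A counter starts at zero, adds their bits, and freezes if it reaches $\pm H$. The vote is $+1$ if the counter ends positive and $-1$ otherwise. It uses $2H+1$ states.

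Suppose each bit is $+1$ with probability $1/2+\gamma$, where $\gamma\ne0$. A wrong vote requires the walk either to hit the wrong barrier or to end with a sum of the wrong sign or zero. The gambler's ruin formula and Hoeffding's inequality give

$$\Pr(\text{vote}\ne\operatorname{sgn}\gamma)\le e^{-4|\gamma|H}+e^{-2\gamma^2n}.\tag{5}$$

As in [7], we drive a walk with such tests in place of single bits. Choose integers $J\ge1$ and $A\ge16L^2$, and put $\Delta_k=2^{-k}$ and $A_k=A(J-k+1)$.

Step 1. Set $c=0$.

Step 2. For $k=1,\dots,J$, do the following twice, using Lemma 1. Take an $(A_k2^k,A_k4^k)$-vote at threshold $c$, add $\Delta_k$ times the vote to $c$, and project $c$ onto $[0,1]$.

*Proposition 1:* If $S\ge9A2^J$, this scheme uses at most $C(A4^J+A^216^J/S)$ sensors, and its output $c$ takes at most $2^J+1$ values. For noise in $\mathcal F_\beta$,

$$E(c-\theta)^2\le C4^{-J},\qquad \Pr(|c-\theta|>2^{1-J})\le5e^{-A/(8L^2)}.\tag{6}$$

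*Proof:* Given in Appendix A. ∎

### B. Modular Averaging

A running sum is wasteful because its high-order and low-order digits need not be computed together. We compute the digits of a mean one at a time, lowest first. This is the idea used in [9], and it parallels phase estimation [11]. We prove the form that we need.

A *trial* is a routine with $T$ sensors and $W$ working states that produces a real number $Z$. Repeated trials use fresh sensors and fresh randomness. Fix $B>0$ and $K=2^J$, $J\ge1$. Let $Z'$ be $Z/(4B)$, randomly rounded to a neighboring integer so that its mean is preserved. Put

$$\delta_j=2^{j-J},\qquad \ell_j=\lceil2^{4j/5}\rceil,\qquad n_j=\ell_j\delta_j^{-2},\qquad q_j=\ell_j\delta_j^{-1}.$$

Step 1. Set $\rho_0=0$, regarded as a residue modulo $\delta_0$.

Step 2. For $j=1,\dots,J$, add $n_j$ copies of $Z'$ modulo $q_j$. Dividing by $n_j$ gives their sample mean modulo $\delta_j$. Two residues modulo $\delta_j$ reduce to $\rho_{j-1}$. Let $\rho_j$ be the one closer to the sample mean in circular distance, and discard the sum.

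Step 3. Output $\hat\mu$, defined as $4B$ times the representative of $\rho_J$ in $[-1/2,1/2)$.

*Proposition 2:* Suppose the current state is one of $P$ values $c$, each with its own trial. If $S\ge3K\max\{P,W\}$, the pair $(c,\hat\mu)$ can be computed with at most $CTK^2(1+PWK/S)$ sensors. For every $c$ whose trial satisfies $EZ^6\le B^6$,

$$E(\hat\mu-EZ)^2\le CB^2/K^2 .\tag{7}$$

*Proof:* Given in Appendix B. ∎

### C. Estimator for Symmetric Noise

To use Proposition 2 we need a short trial with little or no bias. Let $\xi$ have density $g(t)=\tfrac12(1+|t|)^{-2}$. For a real random variable $X$ independent of $\xi$, put

$$Z(X)=\frac{\mathbf 1\{X\ge\xi\}-\mathbf 1\{\xi\le0\}}{g(\xi)} .$$

This is a randomized way of integrating the complementary distribution function (cf. [12], [4]). The numerator equals $\operatorname{sgn}X$ for $\xi$ between $0$ and $X$, and vanishes elsewhere. Hence

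$$E[Z(X)\mid X]=X,\qquad E[Z(X)^6\mid X]=\int_0^{|X|}g(t)^{-5}dt\le3(1+|X|)^{11}.\tag{8}$$

*Proposition 3:* For all $N$ and $S$, $R(N,S;\mathcal F_{\rm sym})\le C\max\{N^{-1},S^{-2}\}$.

*Proof:* Give eleven sensors the same threshold $\xi$, and let $X$ be the median of their observations. Then $X\ge\xi$ exactly when at least six bits are $+1$. Thus $Z(X)$ is a trial with $T=11$ and $W=12$.

The event $|X-\theta|>t$ requires six noise values of magnitude greater than $t$. By Chebyshev's inequality, its probability is at most $\binom{11}{6}t^{-12}$. Therefore $E(1+|X|)^{11}\le C$, and symmetry gives $EX=\theta$. By (8), the trial is exactly unbiased and has a bounded sixth moment.

Apply Proposition 2 with $P=1$. It uses $36K$ states and at most $CK^2$ sensors, and gives an MSE of at most $C/K^2$. Take the largest admissible power of two for $K$. If there is none, $\min\{S,\sqrt N\}$ is bounded and $\hat\theta=0$ suffices. ∎

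### D. Estimator for Asymmetric Noise

Without symmetry, the median of a short block is biased. For $\beta>1$ we use longer votes, and cancel their leading bias terms by a linear combination, as in the generalized jackknife [13].

Let $\varepsilon$ be the target accuracy and put $H=\lceil\varepsilon^{-1/\beta}\rceil$. We take $\varepsilon$ small enough that $H\ge2r$, $\varepsilon H\le1$, and $\varepsilon\le1/e$.

Step 1. Run time-shared AQ with $2H\le2^J<4H$ and $A=\lceil16L^2\ln(1/\varepsilon)\rceil$. Call its output $c$.

Step 2. Define a trial as follows. Draw $i$ uniformly from $\{0,\dots,r\}$ and $\xi$ from $g$. Take an $(H,H^2)$-vote $y$ at threshold $c+\xi/H$, with one modification. Each bit is kept with probability $1/2$, and is otherwise replaced by an independent sign that is $+1$ with probability $1/2+i/H$. Set

$$Z=(r+1)\lambda_i\,\mathbf 1\{|\xi|\le H\}\,\frac{\mathbf 1\{y=1\}-\mathbf 1\{\xi\le0\}}{g(\xi)} .\tag{9}$$

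The weights $\lambda_i$ depend only on $H$ and $r$, and are defined by (14).

Step 3. Apply modular averaging to this trial, with $2/(\varepsilon H)\le K<4/(\varepsilon H)$ and the constant $B$ of Appendix C. Output the projection of $c+\hat\mu/H$ onto $[0,1]$.

For $\beta=1$ we use time-shared AQ alone.

*Proposition 4:* There are constants $C,\varepsilon_0>0$ such that $R(N,S;\mathcal F_\beta)\le C\varepsilon^2$ whenever $0<\varepsilon\le\varepsilon_0$ and

$$S\ge\frac C\varepsilon,\qquad N\ge C\left(\frac1{\varepsilon^2}+\frac1{S\,\varepsilon^{3+1/\beta}}\right).\tag{10}$$

*Proof:* Given in Appendix C. ∎

## IV. Minimax Results

The second term in the condition on $N$ cannot be avoided. The median can be moved by $\varepsilon$ while the distribution function changes only in a window of width about $\varepsilon^{1/\beta}$. In the trellis of a scheme, only nodes whose thresholds lie in that window respond to the change. We show that order $\varepsilon^{-3}$ such nodes are needed. There are about $\varepsilon^{-1/\beta}$ disjoint windows, and the trellis has only $NS$ nodes that carry thresholds.

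*Proposition 5:* For all $N$ and $S$,

$$R(N,S;\mathcal F_\beta)\ge C^{-1}(NS)^{-2\beta/(3\beta+1)}.\tag{11}$$

In addition, each of the classes $\mathcal F_{\rm sym}$, $\mathcal F_\beta$, and $\mathcal F_{\rm sym}\cap\mathcal F_\beta$ has risk at least $C^{-1}\max\{N^{-1},S^{-2}\}$.

*Proof:* Given in Appendix D. ∎

*Theorem 1:* For the schemes (2) and all $N,S\ge1$, up to the constant factors specified in Section II,

$$R(N,S;\mathcal F_{\rm sym})\asymp R(N,S;\mathcal F_{\rm sym}\cap\mathcal F_\beta)\asymp\max\{N^{-1},S^{-2}\},$$

$$R(N,S;\mathcal F_\beta)\asymp\max\{N^{-1},\,S^{-2},\,(NS)^{-2\beta/(3\beta+1)}\}.$$

*Proof:* The first line follows from Propositions 3 and 5, and the lower bound in the second from Proposition 5. For the remaining bound, let $\varepsilon$ be a large constant times $\max\{N^{-1/2},S^{-1},(NS)^{-\beta/(3\beta+1)}\}$, so that (10) holds. If $\varepsilon\le\varepsilon_0$, use Proposition 4. Otherwise $\hat\theta=0$ has MSE at most $1\le\varepsilon^2/\varepsilon_0^2$. ∎

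Table I shows the case $\beta=1$.

**Table I. Order of the minimax MSE**

| Number of states | $\mathcal F_{\rm sym}$ | $\mathcal F_1$ |
|---|---|---|
| $S\le N^{1/3}$ | $S^{-2}$ | $S^{-2}$ |
| $N^{1/3}\le S\le N^{1/2}$ | $S^{-2}$ | $(NS)^{-1/2}$ |
| $N^{1/2}\le S\le N$ | $N^{-1}$ | $(NS)^{-1/2}$ |
| $S\ge N$ | $N^{-1}$ | $N^{-1}$ |

*Remark:* Symmetry does not change the order of the risk when memory is ample, but it reduces the memory needed. An MSE of order $1/N$ takes $\frac12\log_2N+O(1)$ bits of state in $\mathcal F_{\rm sym}$, and $\frac{\beta+1}{2\beta}\log_2N+O(1)$ bits in $\mathcal F_\beta$. For $\beta=1$, symmetry halves the number of bits. No finite degree of smoothness closes the gap.

## V. Conclusion

We have determined, up to constants, how the numbers of sensors and states jointly limit one-bit threshold estimation of a bounded position parameter. Under the symmetric noise of [1], order $\sqrt N$ states give an MSE of order $1/N$ for every $\theta\in[0,1]$, and neither order can be improved. Without symmetry, the product $NS$ is a third constraint, with an exponent set by the smoothness at the median.

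The schemes for $\mathcal F_\beta$ require knowledge of $\beta$ and $L$, and we have not optimized constants. The bound (11) uses the fact that the quantizers are thresholds, as in AQ. We leave open the tradeoff for arbitrary one-bit quantizers.

## Appendix

### A. Proof of Proposition 1

At level $k$, the value $c$ lies in $2^{-k}\mathbb Z\cap[0,1]$. Lemma 1 applies with $P,P'\le2^k+1$, $T=A_k4^k$, and $W=2A_k2^k+1$. Since $(J-k+1)2^k\le2^J$, each of $P,P',W$ is at most $3A2^J$. The number of sensors is at most

$$2\sum_{k=1}^JA_k4^k\,(1+36A_k4^k/S)\le C(A4^J+A^216^J/S).$$

Put $u=\Delta_k/(4L)$. The Lipschitz bound gives $Q(1/2-u)>-\Delta_k$ and $Q(1/2+u)<\Delta_k$. By (3), if $|c-\theta|\ge\Delta_k$, each bit points toward $\theta$ with probability at least $1/2+u$.

Call a vote at level $k$ *bad* if $|c-\theta|\ge\Delta_k$ and the vote points away from $\theta$. By (5), level $k$ contains a bad vote with probability at most

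$$4e^{-A_k/(8L^2)}\le4e^{-2(J-k+1)}.\tag{12}$$

A vote that is not bad changes the error from $d$ to at most $\max\{d-\Delta_k,2\Delta_k\}$, since projection cannot increase the error. Two such votes take an error of at most $4\Delta_k$ to one of at most $2\Delta_k=4\Delta_{k+1}$. The initial error is at most $4\Delta_1$. So if no vote is bad, the final error is at most $2^{1-J}$. Summing the left side of (12) over $k$ gives the probability bound in (6).

If the first bad vote occurs at level $k$, the error on entering that level is at most $4\Delta_k$. All subsequent steps total at most $4\Delta_k$. Hence

$$E(c-\theta)^2\le4^{1-J}+\sum_{k=1}^J(8\Delta_k)^2\,4e^{-2(J-k+1)}\le C4^{-J},$$

because $e^2>4$. ∎

### B. Proof of Proposition 2

The residue $\rho_j$ has $2^j$ possible values, and $q_j\le K$ because $\ell_j\le2^j$. At level $j$, apply Lemma 1 with $P2^{j-1}$ initial values, $P2^j$ final values, $q_jW$ working states, and $n_jT$ sensors. The level then takes at most

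$$TK^2\ell_j4^{-j}\,(1+3\ell_jPWK/S)$$

sensors. Since $\sum_j\ell_j^24^{-j}<\infty$, the total is as claimed.

Now fix $c$ with $EZ^6\le B^6$. Put $\mu=EZ'=EZ/(4B)$, so that $|\mu|\le1/4$ and $E|Z'|^6\le(5/4)^6$. Let $\eta_j$ be the distance between $\mu$ and the real-valued sample mean at level $j$. Call level $j\ge1$ *bad* if $\eta_j\ge\delta_j/16$, and declare level 0 bad. The Marcinkiewicz–Zygmund inequality gives $E\eta_j^6\le Cn_j^{-3}$, so

$$\Pr(\text{level }j\text{ is bad})\le C(n_j\delta_j^2)^{-3}\le C2^{-12j/5}.$$

Let $e_j$ be the circular distance between $\rho_j$ and $\mu$ modulo $\delta_j$. The two candidates for $\rho_j$ are antipodal, so the chosen one is within $\delta_j/4$ of the sample mean. If level $j$ is not bad, it follows that $e_j<5\delta_j/16$.

Suppose level $j+1$ is not bad either. One candidate for $\rho_{j+1}$ is at distance $e_j$ from $\mu$. Its distance from the new sample mean is less than $5\delta_j/16+\delta_{j+1}/16<\delta_{j+1}/4$. That candidate is therefore chosen, and $e_{j+1}=e_j$.

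Let $j^*$ be the last bad level. If $j^*<J$, then $e_J=e_{j^*+1}\le\delta_{j^*+1}/2=\delta_{j^*}$. If $j^*=J$, the bound $e_J\le\delta_{j^*}$ is trivial. Thus

$$Ee_J^2\le K^{-2}\Big(1+C\sum_{j\ge1}4^j2^{-12j/5}\Big)\le CK^{-2}.$$

Finally, $|\hat\mu/(4B)-\mu|$ equals $e_J$ when $e_J<1/4$, and is at most $3/4\le3e_J$ otherwise. This proves (7). ∎

### C. Proof of Proposition 4

For $\beta=1$, use Proposition 1 with $A=\lceil16L^2\rceil$ and $1/\varepsilon\le2^J<2/\varepsilon$. From now on, let $\beta>1$.

*Representation of a vote.* Let $\Psi(\gamma)$ be the probability that an $(H,H^2)$-vote is $+1$ when the bits have bias $\gamma$. It is a polynomial with $\Psi(-1/2)=0$ and $\Psi(1/2)=1$. It is nondecreasing, since raising any bit cannot lower the counter. Hence $\Psi$ is the distribution function of a continuous random variable $\Gamma\in[-1/2,1/2]$.

By (5) and the inequality $2z^2\ge2z-1/2$, we have $\Pr(|\Gamma|>z/H)\le6e^{-2z}$ for $z>0$. The variables $Y_i=i-2H\Gamma$, $0\le i\le r$, therefore satisfy

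$$\Pr(|Y_i|>z)\le6e^{r-z}.\tag{13}$$

In particular, each of their moments is bounded uniformly in $H$.

*Choice of weights.* On polynomials of degree at most $r$, define $(\mathcal Mf)(z)=Ef(z-2H\Gamma)$. In the monomial basis, $\mathcal M$ is triangular with unit diagonal and bounded entries. Its inverse therefore has bounded entries too. Let $f_0,\dots,f_r$ be the Lagrange polynomials for the nodes $0,\dots,r$, and set

$$\lambda_i=(\mathcal M^{-1}f_i)(0).\tag{14}$$

Then $|\lambda_i|\le C$. For any polynomial $f$ of degree at most $r$, interpolation gives $\mathcal Mf=\sum_i(\mathcal Mf)(i)f_i$. Applying $\mathcal M^{-1}$ and evaluating at zero yields

$$\sum_{i=0}^r\lambda_i\,Ef(Y_i)=f(0).\tag{15}$$

*Moments of the trial.* At threshold $\tau=c+\xi/H$, the modified bits have bias $\frac12\{\frac12-\Pr(w<\tau-\theta)+i/H\}$. Take $\Gamma$ independent of $(i,\xi)$. By (3),

$$\Pr(y=1\mid i,\xi)=\Pr\big(\xi\le H(\theta-c)+HQ(1/2+Y_i/H)\ \big|\ i,\xi\big).$$

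Let $X_i$ be $H(\theta-c)+HQ(1/2+Y_i/H)$, clipped to $[-H,H]$. Given $i$, the variable (9) has the same law as $(r+1)\lambda_iZ(X_i)$. By (8),

$$EZ=\sum_i\lambda_iEX_i,\qquad EZ^6\le C\max_iE(1+|X_i|)^{11}.\tag{16}$$

Suppose $|c-\theta|\le1/H$, and let $\mathcal E_i$ be the event $|Y_i|\le H/(4L)$. On $\mathcal E_i$, the unclipped value has magnitude at most $1+L|Y_i|\le1+H/4\le H$, so no clipping occurs. The complement of $\mathcal E_i$ has probability at most $Ce^{-H/(4L)}$, and there $|X_i|\le H$. By (13) and (16), $EZ^6\le B^6$ for a constant $B=B(\beta,L)$.

Let $f$ be the degree-$r$ Taylor polynomial of $u\mapsto Q(1/2+u)$ at zero, so that $f(0)=0$. Write

$$X_i=H(\theta-c)+Hf(Y_i/H)+R_i .$$

On $\mathcal E_i$, Taylor's theorem gives $|R_i|\le LH^{1-\beta}|Y_i|^\beta$. Off $\mathcal E_i$, we have $|R_i|\le CH(1+|Y_i|)^r$. The bound (13) and the Cauchy–Schwarz inequality now give $E|R_i|\le CH^{1-\beta}$. Applying (15) to the constant polynomial and to $z\mapsto f(z/H)$, we obtain

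$$|EZ-H(\theta-c)|\le CH^{1-\beta}.\tag{17}$$

*Error and resources.* By Proposition 1, $|c-\theta|>1/H$ has probability at most $5\varepsilon^2$. On that event the final error is at most one. Otherwise, (7) and (17) apply. Hence

$$E(\hat\theta-\theta)^2\le5\varepsilon^2+C(HK)^{-2}+CH^{-2\beta}\le C\varepsilon^2 .$$

Since $\beta>1$, we have $AH\le C/\varepsilon$. Step 1 thus needs $C/\varepsilon$ states and at most

$$C(AH^2+A^2H^4/S)\le C(\varepsilon^{-2}+H\varepsilon^{-3}/S)$$

sensors. In Step 3 we have $P\le5H$, $W\le3H$, $T=H^2$, and $HK<4/\varepsilon$, so Proposition 2 gives the same two bounds. As $H\le2\varepsilon^{-1/\beta}$, condition (10) suffices. ∎

### D. Proof of Proposition 5

For a fixed seed, a scheme is a trellis with nodes $(n,m)$. Each of the $NS$ nodes with $n<N$ has one threshold and two outgoing branches. Suppose a path takes the $+1$ branch at node $u$ with probability $p_u$, independently of the past. Label some terminal nodes as accepting, and let $\alpha$ be the probability of acceptance.

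The next lemma bounds the sensitivity of $\alpha$ to any subset of the nodes. The exponent $1/3$ is the one found for the coin problem in [8]. The proof uses a probability-weighted form of the pairwise-distance potential of [14].

*Lemma 2:* If $p_u\in[1/4,3/4]$ for every node in a set $U$ of non-terminal nodes, then

$$\sum_{u\in U}\left|\frac{\partial\alpha}{\partial p_u}\right|\le2|U|^{1/3}.$$

*Proof:* Let $\pi_u$ be the probability of visiting $u$. Let $d_u$ be the absolute difference between the acceptance probabilities from its two successors. A path visits $u$ at most once, so $|\partial\alpha/\partial p_u|=\pi_ud_u$.

Let $V_n$ be the conditional probability of acceptance after $n$ steps. This is a martingale with $V_0=\alpha$ and $V_N\in\{0,1\}$. Summing the variances of its increments gives

$$\sum_u\pi_u\,p_u(1-p_u)\,d_u^2=\alpha(1-\alpha)\le\tfrac14.\tag{18}$$

Now run an independent second path, with martingale $V_n'$. Then $V_n-V_n'$ is a martingale, so the conditional expected increment of $|V_n-V'_n|$ is always nonnegative. With probability $\pi_u^2$, both paths visit $u$. In that case $V_n=V_n'$ at $u$, and the expected increment is $2p_u(1-p_u)d_u$. Summing over all steps gives

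$$\sum_u\pi_u^2\,2p_u(1-p_u)\,d_u\le E|V_N-V_N'|=2\alpha(1-\alpha)\le\tfrac12.\tag{19}$$

On $U$ we have $p_u(1-p_u)\ge3/16$. By (18) and (19), both $\sum_U\pi_ud_u^2$ and $\sum_U\pi_u^2d_u$ are at most $4/3$. Hölder's inequality yields

$$\sum_U\pi_ud_u\le\Big(\sum_U\pi_ud_u^2\Big)^{1/3}\Big(\sum_U\pi_u^2d_u\Big)^{1/3}|U|^{1/3}\le2|U|^{1/3}.\qquad∎$$

*The hard distributions.* Fix a smooth function $\varphi:\mathbb R\to[0,1]$ supported in $[-1,1]$, with $\varphi(0)=1$. Put

$$M=\lceil(16NS)^{1/(3\beta+1)}\rceil\ge2,\qquad h=\frac1{4M},\qquad\varepsilon=\kappa h^\beta .$$

Choose $\kappa\in(0,1]$, depending only on $\beta$, so that the function $v\mapsto\varepsilon\varphi((v-1/2)/h)$ has two properties. Its derivatives of orders $1,\dots,\max\{r,1\}$ are bounded by one, and its $r$th derivative is $(\beta-r)$-Hölder with constant one.

For $t\in\{(4k-2)h:1\le k\le M\}$ and $a\in[-1,1]$, let the observations have quantile function

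$$G(v)=t+2v-1+a\varepsilon\,\varphi\!\left(\frac{v-1/2}{h}\right),\qquad0<v<1.$$

Then $1\le G'\le3$, and the median is $\theta=t+a\varepsilon\in[0,1]$. The noise has quantile function $G-\theta$ and second moment at most $(3^{-1/2}+\varepsilon)^2\le1$. It therefore belongs to $\mathcal F_\beta$.

The windows $I_t=(t-2h,t+2h)$ are disjoint, and $G$ maps $(1/2-h,1/2+h)$ onto $I_t$. If a node's threshold lies outside $I_t$, its branch probability does not depend on $a$. If its threshold $\tau$ lies in $I_t$, then $p_u=1-G^{-1}(\tau)\in[3/8,5/8]$. In that case, implicit differentiation gives $|\partial p_u/\partial a|\le\varepsilon/G'\le\varepsilon$.

*Counting nodes.* Draw $t$ uniformly from its $M$ values and $a$ uniformly from $\{-1,1\}$. Fix the seed. At least half of the windows contain the thresholds of at most $2NS/M$ nodes each.

For such a window, let $\alpha(a)=\Pr(\hat\theta\ge t)$. Apply Lemma 2 at each $a\in[-1,1]$ and integrate over $a$ to get

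$$|\alpha(1)-\alpha(-1)|\le4\varepsilon\,(2NS/M)^{1/3}\le\tfrac12 .$$

The last step uses $\varepsilon\le M^{-\beta}/4$ and $M^{3\beta+1}\ge16NS$.

The event $\hat\theta<t$ under $a=1$ and the event $\hat\theta\ge t$ under $a=-1$ thus have average probability at least $1/4$. Each entails an error of at least $\varepsilon$. The Bayes risk is therefore at least $\varepsilon^2/8$ for every seed, and hence also after averaging over the seed. Since $M\le2(16NS)^{1/(3\beta+1)}$, this proves (11).

*The remaining bounds.* Take Gaussian noise with standard deviation $\sigma=\sigma(\beta,L)\le1$ small enough that it lies in $\mathcal F_{\rm sym}\cap\mathcal F_\beta$. For $\mathcal F_{\rm sym}$ alone, take $\sigma=1$.

Under $\theta=0$ and $\theta=\sigma/\sqrt N$, the unquantized samples have Kullback–Leibler divergence $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. The risk is therefore at least $\sigma^2/(16N)$.

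Finally, for a fixed seed, $\hat\theta$ takes at most $S$ values. A uniformly distributed $\theta$ is at distance at least $1/(4S)$ from all of them with probability at least $1/2$. The risk is therefore at least $1/(32S^2)$. ∎
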